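\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pin}{p_\infty}
\newcommand{\Ia}{\mathscr{I}_\alpha}
\newcommand{\Da}{D_\alpha}
\newcommand{\La}{\Lambda_\alpha}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\renyi}{R{\'e}nyi}

\begin{document}

\title[Sharp decay of R\'enyi-Fisher information]{Sharp decay of
R\'enyi-Fisher information under Fokker-Planck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relative $\alpha$-Fisher information is the rate at which the Fokker-Planck
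equation dissipates \renyi{} divergence of order $\alpha$. We compute its exact
contraction coefficient over all initial data and all potentials with
$D^2V\ge K>0$, for every order, time and dimension. For $\alpha\ge1$ the
coefficient is at most $\alpha^2e^{-2Kt}$, with optimal prefactor; for
$\alpha<1$ it is infinite. For $\alpha>2$ it changes form at the waiting time
$\tau=\frac1{2K}\ln(\alpha-1)$ of Cao, Lu and Lu, and it is at most one exactly
when $t\ge2\tau$. For $\alpha>1$ we also show, without convexity, that the
$\alpha$-Fisher information is monotone up to a factor depending only on
$\alpha$, and that it decays exponentially under a log-Sobolev inequality.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $V$ be a smooth function on $\RR^d$ such that $\pin=e^{-V}$ is a probability
density. This paper concerns the speed of dissipation in the Fokker-Planck
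equation
\begin{equation}\label{eq:fp}
\partial_tp_t=\operatorname{div}(p_t\nabla V)+\Delta p_t .
\end{equation}
By the solution with initial density $p_0=h\pin$ we always mean
$p_t=(P_th)\pin$, where $P_t$ is the symmetric Markov semigroup generated by
$L=\Delta-\nabla V\cdot\nabla$. We identify measures with their densities, and
write $H^1$ for the space of functions that lie in $L^2(\pin)$ together with
their weak gradients.

Along \eqref{eq:fp}, the relative entropy decreases at a rate equal to the
relative Fisher information $\mathscr I(p)=\int|\nabla\ln(p/\pin)|^2\ud p$.
Bakry and \'Emery \cite{BE} discovered that if
\begin{equation}\label{eq:BE}
D^2V(x)\ge K\,\mathbf I_d\quad\text{for all }x\in\RR^d,\qquad K>0,
\end{equation}
then this rate itself decays:
\begin{equation}\label{eq:BEdecay}
\mathscr I(p_t)\le e^{-2Kt}\mathscr I(p_0).
\end{equation}
Estimate \eqref{eq:BEdecay} is the starting point of their method. Its integral
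over time is the log-Sobolev inequality (LSI)
\begin{equation}\label{eq:lsi}
\int\ln\Bigl(\frac p{\pin}\Bigr)\ud p\le\frac1{2K}\,\mathscr I(p),
\end{equation}
which in turn gives the decay of the relative entropy and hypercontractivity
\cite{Gross}. We refer to \cite{BGL} for the general theory and to
\cite{Wibisono} for a recent counterpart of \eqref{eq:BEdecay} in sampling.

The method has been carried over to many other entropies. For the power
entropies $\int(p/\pin)^\alpha\ud\pin$ with $1<\alpha\le2$, Arnold
\emph{et al.}\ \cite{AMTU} showed that the entropy production decays like
$e^{-2Kt}$, and refined inequalities in this range were obtained in
\cite{AD,BG}. Sun \cite{Sun} proved that the same entropy production is monotone
along the Euclidean heat flow up to order $3$, and Wu and Yu \cite{WY} extended
this to weighted manifolds of nonnegative curvature.

\subsection*{Motivation and main results}
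We are interested in the analog of \eqref{eq:BEdecay} for \renyi{} divergence.
The quantity that replaces $\mathscr I$ is taken from the work of Cao, Lu and Lu
\cite{CLL}.

\begin{definition}
Let $p=h\pin$ be a probability density and $\alpha\in(0,\infty)$. The \renyi{}
divergence of $p$ from $\pin$ and the \emph{relative $\alpha$-Fisher
information} are
\begin{equation}\label{eq:def}
\Da(p)=\frac1{\alpha-1}\ln\int h^\alpha\ud\pin,\qquad
\Ia(p)=\frac4\alpha\,
\frac{\int|\nabla h^{\alpha/2}|^2\ud\pin}{\int h^\alpha\ud\pin}.
\end{equation}
Here $D_1$ is the relative entropy, and $\Ia(p)=\infty$ unless
$h^{\alpha/2}\in H^1$. For fixed $d$ and $K$, the \emph{contraction coefficient}
at time $t>0$ is
\[
\La(t)=\sup\Bigl\{\frac{\Ia(p_t)}{\Ia(p_0)}\ :\
V\text{ satisfies \eqref{eq:BE}},\ \ 0<\Ia(p_0)<\infty\Bigr\}.
\]
\end{definition}

For regular solutions one has
\begin{equation}\label{eq:debruijn}
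\frac{\mathrm d}{\mathrm dt}\Da(p_t)=-\Ia(p_t),
\end{equation}
and $\Ia$ is the squared slope of $\Da$ in the gradient flow structure found in
\cite{CLL}. That paper proves that, under \eqref{eq:BE}, $\Da(p_t)$ decays at
rate $2K$ with a prefactor depending on $p_0$. For $\alpha>2$ the estimate
starts after a waiting time $\frac1{2K}\ln(\alpha-1)$. Vempala and Wibisono
\cite[Lemma 5]{VW} later showed that \eqref{eq:lsi} implies
\begin{equation}\label{eq:VW}
\Da(p)\le\frac\alpha{2K}\,\Ia(p),\qquad\alpha\ge1,
\end{equation}
and inequalities of this kind are now standard in the analysis of Langevin
algorithms; see, e.g., \cite{CELSZ}.

These arguments bypass the first step of Bakry and \'Emery. Does the
$\alpha$-Fisher information itself decay, and what takes the place of the factor
$\Lambda_1(t)=e^{-2Kt}$?

One difficulty is that the denominator in \eqref{eq:def} decreases in time. For
$1<\alpha\le2$, the estimate of \cite{AMTU} on the numerator only gives
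\[
\Ia(p_t)\le e^{(\alpha-1)(\Da(p_0)-\Da(p_t))}\,e^{-2Kt}\,\Ia(p_0),
\]
and for product data this prefactor is exponential in $d$. The closest result we
know is due to Wu and Yu \cite[Theorems 3 and 4]{WY}. In our notation it says
that $\Ia(p_t)$ is non-increasing if $1\le\alpha\le2$, the curvature is
nonnegative, and certain regularity conditions hold. The case $\alpha=2$ is the
classical monotonicity of the parabolic frequency, which needs no curvature
\cite{CM}. For $\alpha>2$ we have found no earlier bound on $\La(t)$.

For $\alpha>1$ put
\begin{equation}\label{eq:tau}
\tau=\frac1{2K}\ln(\alpha-1),\qquad
c=\frac{\alpha}{2\sqrt{\alpha-1}}=\cosh(K\tau).
\end{equation}
Thus $\tau$ is the waiting time of \cite{CLL} when $\alpha\ge2$, and is negative
when $\alpha<2$. Our main theorem answers the question for all orders and times.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $K>0$ and $t>0$. If $\alpha\in(0,1)$, then $\La(t)=\infty$. If
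$\alpha\in(1,\infty)$, then
\begin{equation}\label{eq:main}
\La(t)=
\begin{cases}
\dfrac{c^3}{\cosh^2(Kt/2)}, & t\le\tau,\\[3mm]
\dfrac{c^3}{\cosh^2(Kt/2)\,\cosh(K(t-\tau))}, & \tau\le t\le2\tau,\\[3mm]
\dfrac{c^2}{\cosh^2(K(t-\tau))}, & t\ge2\tau,
\end{cases}
\end{equation}
where only the last case occurs for $\alpha\le2$. In particular, under
\eqref{eq:BE} and for $\alpha>1$,
\begin{equation}\label{eq:simple}
\Ia(p_t)\le\alpha^2e^{-2Kt}\,\Ia(p_0)\qquad\text{for all }t\ge0,
\end{equation}
and no constant smaller than $\alpha^2$ works for all $V$, $p_0$ and $t$.
\end{theorem}

\begin{remark}
The last line of \eqref{eq:main} equals
$\alpha^2e^{2Kt}/(\alpha-1+e^{2Kt})^2$, which tends to the constant in
\eqref{eq:BEdecay} as $\alpha\downarrow1$. For $\alpha>2$, the function $\La$
decreases strictly from $\La(0+)=c^3>1$, and $\La(2\tau)=1$. So the dissipation
can speed up by any factor less than $c^3$ in an arbitrarily short time. It is
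guaranteed not to exceed its initial value exactly when twice the waiting time
has elapsed.
\end{remark}

The constant $c^3$ does not involve $K$. In fact it bounds the growth of $\Ia$
for every potential.

\begin{theorem}\label{thm:free}
Let $\alpha>1$, and let $V$ be any smooth potential with $\int e^{-V}\ud x=1$.
Then for all $t>0$,
\begin{equation}\label{eq:free}
\Ia(p_t)\le c^3\,\Ia(p_0)\qquad\text{and}\qquad\Ia(p_t)\le\frac ct\,\Da(p_0).
\end{equation}
For $\alpha\ge2$ the constant $c^3$ is optimal. If $\pin$ satisfies the LSI
\eqref{eq:lsi}, then
\begin{equation}\label{eq:lsidecay}
\Ia(p_t)\le e\,c\max\{\alpha^2,c^2\}\,e^{-2Kt}\,\Ia(p_0).
\end{equation}
\end{theorem}

No lower bound on $D^2V$ is assumed here. The constants diverge as
$\alpha\downarrow1$, so Theorem~\ref{thm:free} says nothing about the classical
Fisher information.

We outline the proofs. We never differentiate $\Ia(p_t)$. Instead we bound the
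dissipated divergence $\Da(p_0)-\Da(p_t)$ from above by a multiple of
$\Ia(p_0)$, and from below by a multiple of $\Ia(p_t)$. The quotient of the two
constants is \eqref{eq:main}. For $t\ge2\tau$, Gaussian data show that it cannot
be improved. For $t<2\tau$ the two bounds are saturated by different solutions,
and each of them needs a steep wall in the potential. We place the two solutions
on opposite sides of one well, with weights chosen so that one determines $\Ia$
at time $0$ and the other determines it near time $t$.

Several ingredients are borrowed. Pairing an inequality with its reverse is
familiar from the local inequalities of $\Gamma_2$ calculus; see
\cite[Section 1.2]{BG}. Our upper bound is a variational argument of
Donsker-Varadhan type, related to the dynamic formula for the entropic cost
\cite[(1.4)]{CT}. Our lower bound uses an entropic interpolation. The forward
and backward entropy productions of such interpolations, their behavior under
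\eqref{eq:BE}, and the conserved energy come from the work of L\'eonard
\cite{Leonard}, Conforti \cite{Conforti}, and Conforti and Tamanini \cite{CT}.

\subsection*{Contribution}
We give the exact form of the Bakry-\'Emery estimate \eqref{eq:BEdecay} for
every \renyi{} order. It shows that the waiting time, which enters \cite{CLL}
through the method of proof, is a true threshold for the dissipation rate. We
also show that for $\alpha>1$ approximate monotonicity of $\Ia$ requires no
convexity, and that exponential decay requires only the LSI.

Section~\ref{sec:two} contains the two-sided estimate and the proof of
Theorem~\ref{thm:free}. Theorem~\ref{thm:main} is proved in
Section~\ref{sec:proof}.

\section{Two-sided bounds on the dissipated \renyi{} divergence}\label{sec:two}

Throughout this section $\alpha>1$ and $t>0$. We write $x_+=\max\{x,0\}$, and
$\|\cdot\|_\alpha$ is the norm of $L^\alpha(\pin)$.

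\begin{proposition}\label{prop:two}
Suppose that $\Da(p_0)<\infty$. Then
\begin{equation}\label{eq:two}
B\,\Ia(p_t)\le\Da(p_0)-\Da(p_t)\le A\,\Ia(p_0)
\end{equation}
holds with the following constants.
\begin{enumerate}
\item[(i)] For any smooth $V$ with $\int e^{-V}\ud x=1$, one can take $A=c^2t$
and $B=t/c$.
\item[(ii)] Under \eqref{eq:BE}, one can take
\[
A=\begin{cases}
\dfrac{2c^2}K\tanh(Kt/2),&t\le2\tau,\\[3mm]
\dfrac{c\,\sinh(Kt)}{K\cosh(K(t-\tau))},&t\ge2\tau,
\end{cases}
\qquad
B=\frac{\sinh(Kt)}{cK}\cosh\bigl(K(t-\tau)_+\bigr).
\]
\end{enumerate}
\end{proposition}

In (ii), $A\to\alpha/(2K)$ as $t\to\infty$, so the upper bound is a finite-time
version of \eqref{eq:VW}.

\subsection{Preliminary reductions}
Write $h=p_0/\pin$, $h_s=P_sh$ and $Z_s=\int h_s^\alpha\ud\pin$. The middle term
of \eqref{eq:two} is
\[
\delta:=\frac{\ln Z_0-\ln Z_t}{\alpha-1}.
\]
Neither $\delta$ nor the expression for $\Ia$ changes when $h$ is multiplied by
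a constant, so we need not normalize $h$. Let $\cA$ be the set of functions in
$H^1$ that are bounded above and below by positive constants. It is stable under
$P_s$, products and real powers.

It suffices to prove \eqref{eq:two} for $h\in\cA$. To see this, let
$h^{(n)}=\min\{\max\{h,1/n\},n\}$. These functions converge to $h$ in
$L^\alpha(\pin)$, and $\delta$ is continuous under such convergence. If
$\Ia(p_0)<\infty$, then $h^{(n)}\in\cA$, and truncation does not increase
$\int|\nabla h^{\alpha/2}|^2\ud\pin$. Hence the upper bound passes to the limit.
For the lower bound we use $P_{1/n}h^{(n)}\in\cA$, which also converges to $h$
in $L^\alpha(\pin)$. Then $(P_{t+1/n}h^{(n)})^{\alpha/2}\to h_t^{\alpha/2}$ in
$L^2(\pin)$, and the Dirichlet integral is lower semicontinuous in $L^2(\pin)$.

For $f\in\cA$, the curve $s\mapsto P_sf$ is continuous in $L^2(\pin)$ for
$s\ge0$ and continuously differentiable for $s>0$, and its values stay in a
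compact subset of $(0,\infty)$. This justifies the differentiations below. Every
integration by parts is an instance of
$\int\phi\,Lf\ud\pin=-\int\nabla\phi\cdot\nabla f\ud\pin$, with $\phi\in H^1$
and $f$ in the domain of $L$.

Convexity enters only through the strong gradient bound: under \eqref{eq:BE},
$|\nabla P_rf|\le e^{-Kr}P_r|\nabla f|$. See \cite[Theorem 3.2.4]{BGL}; the
bound extends from $C_c^\infty$ to $H^1$ by density. With the Cauchy-Schwarz
inequality it gives
\begin{equation}\label{eq:grad}
\frac{|\nabla P_rf|^2}{P_rf}\le e^{-2Kr}P_r\Bigl(\frac{|\nabla f|^2}f\Bigr),
\qquad f\in\cA,\ r\ge0.
\end{equation}

\subsection{The upper bound}
We let the density $h^\alpha/Z_0$ evolve under the same semigroup, but with its
own clock. For $\alpha>2$ the best clock runs first forward and then backward.

\begin{proof}[Proof of the upper bound in \eqref{eq:two}]
Let $\sigma$ be a smooth function on $[0,t]$ with $\sigma(0)=0$, which is either
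identically zero or positive on $(0,t)$. Set
\[
u_s=P_{\sigma(s)}\bigl(h^\alpha/Z_0\bigr),\qquad
F(s)=\int u_s\ln\frac{h_s^\alpha}{u_s}\ud\pin .
\]
Then $F(0)=\ln Z_0$. Since $\int u_t\ud\pin=1$, Jensen's inequality gives
$F(t)\le\ln Z_t$. With $X=\nabla\ln h_s$, $Y=\nabla\ln u_s$ and
$\kappa=1-2/\alpha$, we integrate by parts and minimize pointwise over $X$:
\begin{align*}
F'(s)&=\int\Bigl(\alpha|X|^2-\alpha(1+\sigma')X\cdot Y+\sigma'|Y|^2\Bigr)u_s\ud\pin\\
&\ge-\frac\alpha4\bigl(1+2\kappa\sigma'+\sigma'^2\bigr)\int|Y|^2u_s\ud\pin .
\end{align*}
At $s=0$ the last integral equals $\alpha\Ia(p_0)$. As
$(\alpha-1)\delta\le F(0)-F(t)$, the choice $\sigma\equiv0$ gives
$\delta\le c^2t\,\Ia(p_0)$. This is the upper bound in (i).

Now assume \eqref{eq:BE}. By \eqref{eq:grad},
$\int|Y|^2u_s\ud\pin\le e^{-2K\sigma(s)}\alpha\Ia(p_0)$. Also
$1+2\kappa\sigma'+\sigma'^2>0$, because $|\kappa|<1$. In terms of
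$z=e^{-K\sigma}$ we obtain
\begin{equation}\label{eq:action}
\delta\le c^2\,\Ia(p_0)\int_0^t\Bigl(z^2-\frac{2\kappa}Kzz'+\frac{z'^2}{K^2}\Bigr)\ud s .
\end{equation}
Choose
\[
z(s)=\frac{\cosh(K(s-s_*))}{\cosh(Ks_*)},\qquad s_*=\max\{t/2,\ t-\tau\}.
\]
This is admissible, since $z(0)=1$ and $0<z<1$ on $(0,t)$. As $z''=K^2z$, the
integral in \eqref{eq:action} equals
\[
\Bigl[\frac{zz'}{K^2}-\frac{\kappa z^2}K\Bigr]_{s=0}^{s=t}.
\]
If $t\le2\tau$, then $s_*=t/2$ and $z(t)=1$, and the value is
$\frac2K\tanh(Kt/2)$. If $t\ge2\tau$, then $s_*=t-\tau$. Since
$\kappa=\tanh(K\tau)$, we have $z'(t)=\kappa Kz(t)$, and the value is
\[
\frac{\tanh(K(t-\tau))+\tanh(K\tau)}K=\frac{\sinh(Kt)}{cK\cosh(K(t-\tau))}.
\]
This proves the upper bound in (ii).
\end{proof}

\subsection{The lower bound}
Here we follow a curve of probability densities that ends at $h_t^\alpha/Z_t$.

\begin{proof}[Proof of the lower bound in \eqref{eq:two}]
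Since $\delta\ge0$, we may assume $\Ia(p_t)>0$. For $0\le s\le t$ let
$g_s=P_{t-s}(h_t^{\alpha-1})/Z_t$. By the symmetry of the semigroup,
$\int h_sg_s\ud\pin=1$. Define
\[
a_s=\int\frac{|\nabla h_s|^2}{h_s}\,g_s\ud\pin,\qquad
b_s=\int\frac{|\nabla g_s|^2}{g_s}\,h_s\ud\pin,
\]
so that $a_t=\Ia(p_t)/\alpha$. From $\partial_sh_s=Lh_s$ and
$\partial_sg_s=-Lg_s$ we find
\[
\frac{\mathrm d}{\mathrm ds}\int h_sg_s\ln h_s\ud\pin=-a_s,\qquad
\frac{\mathrm d}{\mathrm ds}\int h_sg_s\ln g_s\ud\pin=b_s .
\]
The function $G(s)=\int h_sg_s\ln(h_s^{\alpha-1}/g_s)\ud\pin$ satisfies
$G(t)=\ln Z_t$, and $G(0)\le\ln Z_0$ by Jensen's inequality. Therefore
\begin{equation}\label{eq:ab}
\delta\ge\frac{G(0)-G(t)}{\alpha-1}=\int_0^t\Bigl(a_s+\frac{b_s}{\alpha-1}\Bigr)\ud s .
\end{equation}
Using symmetry again, we have for $0<s\le t$
\[
\int\nabla h_s\cdot\nabla g_s\ud\pin=-\int g_sLh_s\ud\pin
=-\int g_tLh_t\ud\pin=(\alpha-1)a_t .
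\]
The Cauchy-Schwarz inequality then gives $a_sb_s\ge(\alpha-1)^2a_t^2$. Inserting
this into \eqref{eq:ab},
\begin{equation}\label{eq:y}
\delta\ge\frac{\Ia(p_t)}\alpha\int_0^t
\Bigl(\frac{a_s}{a_t}+(\alpha-1)\frac{a_t}{a_s}\Bigr)\ud s .
\end{equation}
The integrand is at least $2\sqrt{\alpha-1}=\alpha/c$. This is the lower bound
in (i).

Now assume \eqref{eq:BE}. By \eqref{eq:grad} and $P_rg_{s+r}=g_s$, we have
$a_{s+r}\le e^{-2Kr}a_s$. Hence $w(r)=e^{-2Kr}a_{t-r}/a_t$ is non-decreasing on
$[0,t]$, with $w(0)=1$. Let $\bar w\ge1$ be its mean. We apply Chebyshev's
integral inequality to the non-decreasing pair $w$, $e^{2Kr}$ and to the
non-increasing pair $1/w$, $e^{-2Kr}$. Since the mean of $1/w$ is at least
$1/\bar w$, the integral in \eqref{eq:y} satisfies
\begin{align*}
\int_0^t\Bigl(we^{2Kr}+\frac{\alpha-1}we^{-2Kr}\Bigr)\ud r
&\ge\frac{\sinh(Kt)}K\Bigl(\bar we^{Kt}+\frac{\alpha-1}{\bar w}e^{-Kt}\Bigr)\\
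&=\frac{\alpha\sinh(Kt)}{cK}\cosh\bigl(\ln\bar w+K(t-\tau)\bigr).
\end{align*}
As $\ln\bar w\ge0$, the last factor is at least $\cosh(K(t-\tau)_+)$. This
proves the lower bound in (ii).
\end{proof}

\subsection{Potentials without convexity}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Both inequalities in \eqref{eq:free} follow from
Proposition~\ref{prop:two}(i). For $\alpha\ge2$, Theorem~\ref{thm:main} gives
$\La(0+)=c^3$, so this constant is optimal. (The proof of
Theorem~\ref{thm:main} does not use the present theorem.)

Assume \eqref{eq:lsi}. For $t\le1/(2K)$, the bound \eqref{eq:lsidecay} follows
from the first inequality in \eqref{eq:free}. For larger $t$ we use Gross's
theorem \cite{Gross}, which states that $\|P_sh\|_\alpha\le\|h\|_{\alpha_0}$ for
$\alpha_0=1+(\alpha-1)e^{-2Ks}$; compare the comparison lemma of \cite{CLL}.
Since \renyi{} divergence is non-decreasing in its order \cite[Theorem 3]{EH},
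\[
\Da(p_s)\le\frac{\alpha(\alpha_0-1)}{\alpha_0(\alpha-1)}D_{\alpha_0}(p_0)
\le\alpha e^{-2Ks}\Da(p_0).
\]
Take $s=t-1/(2K)$, and apply the second inequality in \eqref{eq:free} on
$[s,t]$. Together with \eqref{eq:VW}, this yields
\[
\Ia(p_t)\le2Kc\,\Da(p_s)\le e\,c\,\alpha^2e^{-2Kt}\,\Ia(p_0).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first deduce the upper bound on $\La$. The lower bound is then proved in
three cases, according to the values of $\alpha$ and $t$.

\subsection{Upper bound and scaling}
Let $\alpha>1$ and denote the right-hand side of \eqref{eq:main} by $M(t)$. With
the constants of Proposition~\ref{prop:two}(ii) we have $A/B=M(t)$, and so
$\La(t)\le M(t)$.

The function $M$ is continuous. In the three regimes, $-(\ln M)'$ equals
\[
K\tanh(Kt/2),\qquad K\tanh(Kt/2)+K\tanh(K(t-\tau)),\qquad2K\tanh(K(t-\tau)),
\]
and each of these is less than $2K$. Thus $e^{2Kt}M(t)$ increases to its limit
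$4c^2e^{2K\tau}=\alpha^2$. This proves \eqref{eq:simple}. The optimality of
$\alpha^2$ will follow once we know that $\La=M$.

For $r>0$, the function $\tilde p_s(x)=r^dp_{r^2s}(rx)$ solves \eqref{eq:fp}
with potential $V(rx)-d\ln r$. This potential satisfies \eqref{eq:BE} with
constant $r^2K$, and the $\alpha$-Fisher information of $\tilde p_s$ relative to
the new equilibrium is $r^2\Ia(p_{r^2s})$. Hence $\La(t)$ depends on $K$ and $t$
only through $Kt$. Since the class \eqref{eq:BE} shrinks as $K$ grows,
\begin{equation}\label{eq:mono}
\La(s)\le\La(t)\qquad\text{for }s\ge t>0.
\end{equation}
Moreover, an example on $\RR$ gives an example on $\RR^d$ if we multiply both
$p_0$ and $\pin$ by the density of $N(0,K^{-1}\mathbf I_{d-1})$. From now on we
therefore take $K=1$ and $d=1$.

\subsection{Case (I): $\alpha\in(1,\infty)$ and $t\ge2\tau$}

\begin{proof}[Proof of Theorem~\ref{thm:main} in Case (I)]
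Let $\pin=N(0,1)$ and $p=h\pin=N(m,v)$ with $0<v<1$. The probability measure
$\mu\propto h^\alpha\pin$ is Gaussian. Its mean is
$\alpha m/(\alpha-(\alpha-1)v)$, and its variance does not depend on $m$. Since
$\Ia(p)=\mathscr I(\mu)/\alpha$,
\[
\Ia\bigl(N(m,v)\bigr)=\frac{\alpha m^2}{(\alpha-(\alpha-1)v)^2}+C(\alpha,v)
\]
with $C(\alpha,v)$ finite. If $p_0=N(m,v)$, then
$p_t=N(me^{-t},1-(1-v)e^{-2t})$. Letting first $m\to\infty$ and then $v\to0$, we
obtain
\[
\La(t)\ge\frac{\alpha^2e^{-2t}}{(1+(\alpha-1)e^{-2t})^2}
=\frac{c^2}{\cosh^2(t-\tau)}.\qedhere
\]
\end{proof}

\subsection{Case (II): $\alpha\in(0,1)$}

\begin{proof}[Proof of Theorem~\ref{thm:main} in Case (II)]
Again let $\pin=N(0,1)$. For $m>0$, let $J(m)>0$ be the $\alpha$-Fisher
information of $\frac12N(0,1)+\frac12N(m,1)$. With $f(x)=e^{mx-m^2/2}$,
\[
J(m)=\alpha m^2\,\frac{\int(1+f)^{\alpha-2}f^2\ud\pin}{\int(1+f)^\alpha\ud\pin}
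\le\alpha m^2\int f^\alpha\ud\pin=\alpha m^2e^{-\alpha(1-\alpha)m^2/2}.
\]
In time $t$ the equation replaces $m$ by $me^{-t}$. If $\La(t)$ were finite,
iteration would give $J(1)\le\La(t)^nJ(e^{nt})$ for all $n$. The right-hand side
tends to zero, which contradicts $J(1)>0$.
\end{proof}

\subsection{Case (III): $\alpha\in(2,\infty)$ and $t<2\tau$}
We use a quadratic well with two distant walls. Fix a smooth function $W$ on
$\RR$ with $W=0$ on $(-\infty,1]$, $0\le W''\le1$, and $W''=1$ on $[2,\infty)$.
Then
\begin{equation}\label{eq:W}
0\le W'(y)\le y_+,\qquad W(y)\ge\tfrac12(y-2)_+^2 .
\end{equation}
Given $\ell_+,\ell_->0$ and a large parameter $N$, let
\[
V_N(x)=\frac{x^2}2+NW(x-N\ell_+)+NW(-x-N\ell_-)+k_N,
\]
where $k_N$ normalizes $e^{-V_N}$. Then $k_N\to\frac12\ln(2\pi)$ and
$1\le V_N''\le N+1$. On $[-N\ell_--1,N\ell_++1]$ we have $V_N(x)=x^2/2+k_N$.
Below, $L$, $P_s$ and $\|\cdot\|_\alpha$ refer to $V_N$, and $O(\cdot)$ refers
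to $N\to\infty$ with all other parameters fixed.

Fix also $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on
$[-\frac12,\frac12]$. The next lemma describes the decay of a bump placed
between the origin and the right wall. We prove it at the end of the section.

\begin{lemma}\label{lem:bump}
Let $R>0$ and $-t/2\le\beta\le\tau-t$, and put $\gamma(s)=R\cosh(s+\beta)$. Take
$\ell_+=\gamma(t)$ and any $\ell_->0$, and let
\[
f_N(x)=\chi\bigl(x-N\gamma(0)\bigr)\,e^{x^2/(2\alpha)} .
\]
There is a function $\Psi\in C^1([0,\infty))$ such that
\begin{align}
\ln\|P_sf_N\|_\alpha&\le N^2\Psi(s)+O(N)\qquad\text{for each }s\ge0,\label{eq:up}\\
\ln\|P_tf_N\|_\alpha&\ge N^2\Psi(t)+O(N),\label{eq:low}
\end{align}
and
\begin{equation}\label{eq:Psi}
\Psi(t)=-\frac{R^2}{4c}\sinh(t)\cosh(t+2\beta-\tau),\qquad\Psi'(t)=-\frac{R^2}4 .
\end{equation}
\end{lemma}

Note that $\beta\ge-t/2$ implies
\begin{equation}\label{eq:inside}
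0<\gamma(s)\le\ell_+\qquad\text{for }0\le s\le t.
\end{equation}
In particular, $V_N$ is quadratic on the support of $f_N$.

\begin{proof}[Proof of Theorem~\ref{thm:main} in Case (III)]
Choose two sets of parameters with $R_\pm>0$ and
\[
\beta_+=-\frac t2,\quad R_+^2>\frac{\cosh((t-\tau)_+)}c;\qquad
\beta_-=\min\Bigl\{\frac{\tau-t}2,\ \tau-t\Bigr\},\quad R_-=1.
\]
Since $t<2\tau$, both $\beta_+$ and $\beta_-$ lie in $[-t/2,\tau-t]$. Put
$\ell_\pm=R_\pm\cosh(t+\beta_\pm)$. Let $f_N^+$ be the function of
Lemma~\ref{lem:bump} for $(R_+,\beta_+)$. Let $f_N^-$ be the function for
$(R_-,\beta_-)$, reflected by $x\mapsto-x$. Reflection exchanges the two walls,
so the lemma applies to both functions in the same potential $V_N$. Call the
resulting exponents $\Psi_\pm$.

We have $t+2\beta_+-\tau=-\tau$ and $t+2\beta_--\tau=-(t-\tau)_+$. Hence
\eqref{eq:Psi} gives
\begin{equation}\label{eq:order}
\Psi_+(t)=-\frac{R_+^2}4\sinh t
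<-\frac{\cosh((t-\tau)_+)}{4c}\sinh t=\Psi_-(t).
\end{equation}

Let $p_0\propto he^{-V_N}$ with $h=f_N^++N^{-1}f_N^-$. For large $N$ the two
summands have disjoint supports, on which $V_N$ is quadratic. The second summand
contributes $O(N^{2-\alpha})$ to the numerator of $\Ia$ in \eqref{eq:def} and
$O(N^{-\alpha})$ to the denominator. The first is centered at $NR_+\cosh(t/2)$,
and direct differentiation gives
\begin{equation}\label{eq:I0}
\Ia(p_0)=\frac{N^2R_+^2\cosh^2(t/2)}\alpha\,(1+o(1)).
\end{equation}

Near time $t$ the second summand dominates. Indeed, for small $\epsilon>0$,
\eqref{eq:order} gives $\Psi_+(t+\epsilon)<\Psi_-(t+\epsilon)$. By positivity,
the triangle inequality and Lemma~\ref{lem:bump},
\[
\ln\|P_th\|_\alpha\ge N^2\Psi_-(t)+O(N),\qquad
\ln\|P_{t+\epsilon}h\|_\alpha\le N^2\Psi_-(t+\epsilon)+O(N).
\]
Identity \eqref{eq:debruijn} is valid here: $P_sh$ is bounded and $\alpha>2$, so
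$y\mapsto y^\alpha$ is $C^2$ on its range and $(P_sh)^{\alpha-1}\in H^1$. Using
also \eqref{eq:mono}, we get
\[
\frac\alpha{\alpha-1}\ln\frac{\|P_th\|_\alpha}{\|P_{t+\epsilon}h\|_\alpha}
=\int_t^{t+\epsilon}\Ia(p_s)\ud s\le\epsilon\,\La(t)\,\Ia(p_0).
\]
Divide by $\epsilon N^2$, and let first $N\to\infty$ and then $\epsilon\to0$. By
\eqref{eq:I0} and $\Psi_-'(t)=-1/4$,
\[
\La(t)\ge\frac{c^2}{R_+^2\cosh^2(t/2)}.
\]
Finally let $R_+^2$ decrease to $\cosh((t-\tau)_+)/c$. This gives
$\La(t)\ge M(t)$ in the first two regimes of \eqref{eq:main}, and completes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Write $\ell=\ell_+$ and $\lambda_s=\frac R2e^{-s-\beta}$. Then
\begin{equation}\label{eq:ids}
\gamma(s)-\gamma'(s)=2\lambda_s,\qquad
\lambda_s\gamma(s)=\lambda_s^2+\frac{R^2}4,\qquad
\lambda_s\le\gamma(0)\le\ell\quad(s\ge0).
\end{equation}
Define $\Psi(s)=q+\psi(\lambda_s)$, where
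\[
q=\frac{\gamma(0)^2}{2\alpha}-\lambda_0\gamma(0)+\frac{\lambda_0^2}2,\qquad
\psi(\lambda)=\frac{\alpha-1}2\lambda^2-\frac{(\alpha\lambda-\ell)_+^2}{2\alpha}.
\]
This function is $C^1$. Since $(\alpha\lambda_s-\ell)_+\le(\alpha-1)\lambda_s$,
we have $\psi(\lambda_s)\ge0$.

\smallskip\noindent\emph{Step 1: proof of \eqref{eq:Psi}.}
The assumption $t+\beta\le\tau$ gives $\ell/\lambda_t=1+e^{2(t+\beta)}\le\alpha$.
Therefore
\[
\psi(\lambda_t)=\lambda_t\ell-\frac{\ell^2}{2\alpha}-\frac{\lambda_t^2}2,\qquad
\psi'(\lambda_t)=\ell-\lambda_t .
\]
By \eqref{eq:ids}, $\Psi'(t)=-\lambda_t(\ell-\lambda_t)=-R^2/4$ and
\begin{equation}\label{eq:Psit}
\Psi(t)=-\frac{\gamma(t)^2-\gamma(0)^2}{2\alpha}-\frac{\lambda_0^2-\lambda_t^2}2 .
\end{equation}
With $y=t+2\beta$, we have $\gamma(t)^2-\gamma(0)^2=R^2\sinh t\sinh y$ and
$\lambda_0^2-\lambda_t^2=\frac12R^2e^{-y}\sinh t$. Hence
\[
\Psi(t)=-\frac{R^2\sinh t}{4\alpha}\bigl(e^y+(\alpha-1)e^{-y}\bigr)
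=-\frac{R^2}{4c}\sinh(t)\cosh(y-\tau).
\]

\smallskip\noindent\emph{Step 2: proof of \eqref{eq:up}.}
The function $H_s(x)=\exp(N\lambda_sx-N^2\lambda_s^2/2)$ solves
$\partial_sH=H''-xH'$. By \eqref{eq:W}, $x-V_N'(x)\le N(-x)_+$, and so
\[
LH_s-\partial_sH_s=(x-V_N')\,N\lambda_sH_s
\le N\cdot N\lambda_s(-x)_+\,e^{-N\lambda_s(-x)_+}\le N .
\]
Thus $H_s+Ns$ is a nonnegative supersolution. If $X$ is the diffusion generated
by $L$, It\^o's formula shows that $r\mapsto H_{s-r}(X_r)+N(s-r)$ is a
nonnegative local supermartingale on $[0,s]$. Fatou's lemma then gives
$P_sH_0\le H_s+Ns$. On the support of $f_N$ we have $|x-N\gamma(0)|\le1$, whence
$f_N\le e^{N^2q+O(N)}H_0$ on $\RR$. It follows that
\begin{equation}\label{eq:compare}
\|P_sf_N\|_\alpha\le e^{N^2q+O(N)}\bigl(\|H_s\|_\alpha+Ns\bigr).
\end{equation}
Let $b=(\alpha\lambda_s-\ell)_+$. By \eqref{eq:W} and the inequality
$\frac12y_+^2\ge by-\frac12b^2$, we have, uniformly in $x$,
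\[
V_N(x)\ge\frac{x^2}2+Nb(x-N\ell)+O(N).
\]
A Gaussian integration now yields
\[
\ln\|H_s\|_\alpha\le\frac{N^2}\alpha
\Bigl(\frac{(\alpha\lambda_s-b)^2}2+b\ell-\frac{\alpha\lambda_s^2}2\Bigr)+O(N)
=N^2\psi(\lambda_s)+O(N).
\]
Because $\psi(\lambda_s)\ge0$, the term $Ns$ in \eqref{eq:compare} is absorbed
into the error, and \eqref{eq:up} follows.

\smallskip\noindent\emph{Step 3: proof of \eqref{eq:low}.}
Fix $\eta\in C_c^\infty(-\frac12,\frac12)$ with $\int\eta^2\ud x=1$, and let
$\eta_s(x)=\eta(x-N\gamma(s))$ for $0\le s\le t$. By \eqref{eq:inside}, $V_N$ is
quadratic on the support of $\eta_s$. The function $P_sf_N$ is smooth. It is
positive for $s>0$, and at $s=0$ it equals $e^{x^2/(2\alpha)}$ near the support
of $\eta_0$. Hence $v_s=\ln P_sf_N$ is smooth on these supports, where it solves
$\partial_sv=v''+v'^2-xv'$. We integrate by parts, complete the square, and use
\eqref{eq:ids}:
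\begin{align*}
\frac{\mathrm d}{\mathrm ds}\int v_s\eta_s^2\ud x
&=\int\Bigl((v_s'\eta_s)^2+v_s'\eta_s\bigl[(N\gamma'(s)-x)\eta_s-2\eta_s'\bigr]\Bigr)\ud x\\
&\ge-\frac14\int\bigl[(N\gamma'(s)-x)\eta_s-2\eta_s'\bigr]^2\ud x
=-N^2\lambda_s^2+O(N),
\end{align*}
uniformly in $s\in[0,t]$. Since
$\int_0^t\lambda_s^2\ud s=\frac12(\lambda_0^2-\lambda_t^2)$, this gives
\[
\int v_t\eta_t^2\ud x\ge
N^2\Bigl(\frac{\gamma(0)^2}{2\alpha}-\frac{\lambda_0^2-\lambda_t^2}2\Bigr)+O(N).
\]
Finally, Jensen's inequality for the probability density $\eta_t^2$ shows that
\begin{align*}
\ln\|P_tf_N\|_\alpha=\frac1\alpha\ln\int e^{\alpha v_t-V_N}\ud x
&\ge\frac1\alpha\int\bigl(\alpha v_t-V_N-\ln\eta_t^2\bigr)\eta_t^2\ud x\\
&=\int v_t\eta_t^2\ud x-\frac{N^2\gamma(t)^2}{2\alpha}+O(N).
\end{align*}
In view of \eqref{eq:Psit}, the last two displays give \eqref{eq:low}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} A.~Arnold and J.~Dolbeault, \emph{Refined convex Sobolev
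inequalities}, J. Funct. Anal. \textbf{225} (2005), 337--351.

\bibitem{AMTU} A.~Arnold, P.~Markowich, G.~Toscani, and A.~Unterreiter, \emph{On
convex Sobolev inequalities and the rate of convergence to equilibrium for
Fokker-Planck type equations}, Comm. Partial Differential Equations \textbf{26}
(2001), 43--100.

\bibitem{BE} D.~Bakry and M.~\'Emery, \emph{Diffusions hypercontractives},
S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math., vol. 1123, Springer,
1985, pp.~177--206.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of
Markov diffusion operators}, Springer, 2014.

\bibitem{BG} F.~Bolley and I.~Gentil, \emph{Phi-entropy inequalities for
diffusion semigroups}, J. Math. Pures Appl. \textbf{93} (2010), 449--473;
arXiv:0812.0800.

\bibitem{CLL} Y.~Cao, J.~Lu, and Y.~Lu, \emph{Exponential decay of R\'enyi
divergence under Fokker-Planck equations}, J. Stat. Phys. \textbf{176} (2019),
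1172--1184; arXiv:1805.06554.

\bibitem{CELSZ} S.~Chewi, M.~A. Erdogdu, M.~B. Li, R.~Shen, and M.~Zhang,
\emph{Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev},
arXiv:2112.12662.

\bibitem{CM} T.~H. Colding and W.~P. Minicozzi II, \emph{Parabolic frequency on
manifolds}, arXiv:2002.11015.

\bibitem{Conforti} G.~Conforti, \emph{A second order equation for Schr\"odinger
bridges with applications to the hot gas experiment and entropic transportation
cost}, Probab. Theory Related Fields \textbf{174} (2019), 1--47.

\bibitem{CT} G.~Conforti and L.~Tamanini, \emph{A formula for the time
derivative of the entropic cost and applications}, arXiv:1912.10555.

\bibitem{EH} T.~van Erven and P.~Harremo\"es, \emph{R\'enyi divergence and
Kullback-Leibler divergence}, IEEE Trans. Inform. Theory \textbf{60} (2014),
3797--3820.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J.
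Math. \textbf{97} (1975), 1061--1083.

\bibitem{Leonard} C.~L\'eonard, \emph{On the convexity of the entropy along
entropic interpolations}, arXiv:1310.1274.

\bibitem{Sun} L.~Sun, \emph{Concavity of Tsallis entropy and Tsallis entropy
power along heat flow}, arXiv:2601.12944.

\bibitem{VW} S.~S. Vempala and A.~Wibisono, \emph{Rapid convergence of the
unadjusted Langevin algorithm: isoperimetry suffices}, arXiv:1903.08568.

\bibitem{Wibisono} A.~Wibisono, \emph{Mixing time of the proximal sampler in
relative Fisher information via strong data processing inequality},
arXiv:2502.05623.

\bibitem{WY} H.~Wu and L.~Yu, \emph{On the concavity of R\'enyi entropy and
R\'enyi entropy power along heat flows on manifolds}, arXiv:2611.13040.

\end{thebibliography}

\end{document}
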